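\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\obs}{\mathfrak{G}}
\newcommand{\Ap}{A_{\Gamma}}
\newcommand{\Ag}{A_{\obs}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sh}{\mathcal{SH}}
\newcommand{\eig}{\mathcal{E}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\krank}{kruskal}

\title{An Elementary Proof of Planted Subgraph Recovery\\ by the Schur-Horn Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locating a prescribed subgraph in a large graph is NP-hard, but convex optimization solves many random instances of the problem. Candogan and Chandrasekaran showed that their Schur-Horn relaxation recovers a subgraph planted in an Erd\H{o}s-R\'enyi graph if the subgraph has a suitable, well-separated eigenspace. We give a short, self-contained proof of their theorem, with the same thresholds and the same probability bound. A single quadratic inequality replaces the study of normal cones and spectrally comonotone matrices, and two direct computations replace the noncommutative Bernstein inequality and the Bandeira-van Handel bound. The proof needs only basic facts about eigenvalues of symmetric matrices and the inequalities of Cauchy-Schwarz and Markov.
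\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions about networks, such as the search for a motif in a biological network or for a community in a social one, ask where a known pattern occurs in a large graph. In the \emph{planted subgraph} problem the pattern is a graph $\Gamma$ on $k$ nodes. We observe a graph $\obs$ on $n>k$ nodes that contains an induced copy of $\Gamma$, and we must locate the copy.

The best-studied pattern is the clique. Cliques of size of order $\sqrt n$ planted in a random graph can be found by the methods of Alon, Krivelevich and Sudakov \cite{AKS} and of Feige and Krauthgamer \cite{FK}, and by the nuclear norm relaxation of Ames and Vavasis \cite{AV}. Candogan and Chandrasekaran \cite{CC} extended the last approach to general patterns, with a guarantee that is most useful when $\Gamma$ has few distinct eigenvalues. Huleihel \cite{Hul} has recently treated general patterns in a different model and with a different semidefinite program. The present paper simplifies the proof of the main theorem of \cite{CC}. The original argument is the only earlier proof of that theorem known to us.

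\subsection{Our Contributions}

Let $\Ap$ and $\Ag$ be the adjacency matrices of the two graphs. The \emph{Schur-Horn orbitope} \cite{SSS} of a symmetric matrix $B$ is $\sh(B)=\mathrm{conv}\{UBU' \mid U \text{ orthogonal}\}$. For an eigenvalue $\lambda$ of $\Ap$, the \emph{Schur-Horn relaxation} with parameter $\lambda$ is
\begin{equation}\tag{$P$}\label{P}
\begin{aligned}
\max_{X\in\Sym^n}\quad&\tr(\Ag X)\\
\mathrm{s.t.}\quad& X_{ij}=0 \text{ if } (\Ag)_{ij}=0 \text{ and } i\ne j,\\
&X\in\sh(B),\qquad\text{where } B=\begin{pmatrix}\Ap-\lambda I_k&0\\0&0\end{pmatrix}\in\Sym^n .
\end{aligned}
\end{equation}
For the analysis, number the nodes so that $\Ap$ is the upper left block of $\Ag$. The relaxation \emph{succeeds} if $B$ is its only optimal solution.

Suppose that every pair of nodes not contained in the planted copy is an edge independently with probability $p$. Theorem~1 of \cite{CC}, restated as Theorem~\ref{thm:main} below, bounds the probability of success in terms of the eigengap at $\lambda$ and invariants of the corresponding eigenspace. Its proof constructs a dual certificate and verifies it in three steps. We keep the certificate and replace each of the steps.

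\paragraph{Optimality} The argument in \cite{CC} describes the normal cones of $\sh(B)$ and their relative interiors. It uses the equality case of von Neumann's trace inequality and two notions of spectral comonotonicity, and it then checks the order of the certificate's eigenvalues across the eigenspaces of $B$. We instead show directly that the objective at a feasible $X$ falls short of its value at $B$ by at least a positive multiple of $\|B-X\|_F^2$ (Lemma~\ref{lem:growth}). This gives optimality and uniqueness together.

\paragraph{Edges leaving the planted copy} Here \cite{CC} uses a Chernoff bound and the noncommutative Bernstein inequality, whose usual proofs rest on the Golden-Thompson inequality or on Lieb's concavity theorem. We get both estimates from one lemma, proved by removing a single term from a sum of rank-one matrices (Lemma~\ref{lem:rankone}).

\paragraph{Edges outside the planted copy} Here \cite{CC} quotes a tail bound of Bandeira and van Handel \cite{BvH}, which combines a comparison of closed walks, Gaussian norm estimates, symmetrization and concentration of measure. We get the required bound from a weighted Cauchy-Schwarz inequality (Lemma~\ref{lem:wigner}).

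\medskip
No cited result is used as a step in the proof. The origins of the ideas are given next to each lemma.

\subsection{Paper Outline}

Section~\ref{sec:geometry} proves the quadratic inequality. Section~\ref{sec:recovery} derives a condition for success from it, proves the two norm estimates, and then states and proves the theorem. Section~\ref{sec:discussion} notes two by-products.

\paragraph{Notation} We write $\Sym^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\tr(XY)$. A prime denotes the transpose. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The standard basis vectors are $e_i$, and $\mathbf 1$ is an all-ones vector. For $\Omega\subseteq\{1,\dots,k\}$, the matrix $I_\Omega$ consists of the rows of $I_k$ with index in $\Omega$. Throughout, $N=n-k$, the eigenspace of $\Ap$ at $\lambda$ is $\eig$, and $P$ is the orthogonal projection onto $\eig$. The \emph{eigengap} $g>0$ is the distance from $\lambda$ to the nearest different eigenvalue of $\Ap$.

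\section{A Geometric Inequality for the Schur-Horn Orbitope}\label{sec:geometry}

All the matrices $UBU'$ lie on one sphere, so $B$ is the unique maximizer of $\langle B,\cdot\rangle$ on $\sh(B)$. In this section we show that it remains so when the functional is perturbed on the kernel of $B$ by less than the eigengap. The statement is akin to the curvature lemma of Vu, Cho, Lei and Rohe for projections \cite{VCLR}, and the expansion in the squares $U_{ij}^2$ is that of Hoffman and Wielandt \cite{HW}.

\begin{lemma}\label{lem:growth}
Let $B,R\in\Sym^n$ satisfy $BR=0$. Suppose that every nonzero eigenvalue of $B$ has absolute value at least $g$, and that $\|R\|_2<g$. Then for all $X\in\sh(B)$,
\[
\langle B+R,\,B-X\rangle\ \ge\ \frac12\Big(1-\frac{\|R\|_2}{g}\Big)\|B-X\|_F^2 .
\]
\end{lemma}

\begin{proof}
The left side is affine in $X$ and the right side is convex, so we may take $X=UBU'$ with $U$ orthogonal. Then $\|X\|_F=\|B\|_F$, which gives $\langle B,B-X\rangle=\frac12\|B-X\|_F^2$. Also $\langle R,B\rangle=0$. It remains to bound $\langle R,X\rangle$.

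Since $RB=(BR)'=0=BR$, we may work in an orthonormal basis in which both $R$ and $B=\mathrm{diag}(b_1,\dots,b_n)$ are diagonal. Then $R_{ii}=0$ outside the set $Z=\{i\mid b_i=0\}$. The blocks of $U$ indexed by $Z\times Z^c$ and $Z^c\times Z$ have the same sum of squares, namely $|Z|-\sum_{i,j\in Z}U_{ij}^2$. Keeping only these two blocks, we get
\[
\|B-X\|_F^2=\|BU-UB\|_F^2=\sum_{i,j}(b_i-b_j)^2U_{ij}^2
\ \ge\sum_{i\in Z,\,j\notin Z}(b_j^2+g^2)U_{ij}^2
\ \ge\ 2g\sum_{i\in Z}|X_{ii}|,
\]
where the last step uses $b_j^2+g^2\ge2g|b_j|$ and $X_{ii}=\sum_{j\notin Z}b_jU_{ij}^2$. Hence $\langle R,X\rangle=\sum_{i\in Z}R_{ii}X_{ii}\le\frac{\|R\|_2}{2g}\|B-X\|_F^2$.
\end{proof}

\section{Recovery in the Erd\H{o}s-R\'enyi Model}\label{sec:recovery}

We first reduce success to norm bounds on two matrices. Sections~\ref{sec:invariants} and~\ref{sec:noise} supply these bounds, and Section~\ref{sec:main} combines them.

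\subsection{A Sufficient Condition for Success}

The following criterion is the case of the optimality conditions of \cite{CC} that the theorem requires.

\begin{proposition}\label{prop:cert}
Let $Q\in\R^{k\times N}$ have its columns in $\eig$, and let $W\in\Sym^N$. Suppose that $M=\begin{pmatrix}\Ap&Q\\Q'&W\end{pmatrix}$ agrees with $\Ag$ on the diagonal and on the edges of $\obs$. If $\|Q\|_2+\|W\|_2+|\lambda|<g$, then \eqref{P} succeeds.
\end{proposition}

\begin{proof}
We have $M-\lambda I_n=B+R$ with $R=\begin{pmatrix}0&Q\\Q'&W-\lambda I_N\end{pmatrix}$. Here $\|R\|_2<g$ by the triangle inequality, and $BR=0$ because $(\Ap-\lambda I_k)Q=0$. The matrix $B$ is feasible. If $X\neq B$ is also feasible, then $B-X$ has trace zero and is supported on the diagonal and the edges of $\obs$. So Lemma~\ref{lem:growth} gives
\[
\langle\Ag,B-X\rangle=\langle M-\lambda I_n,B-X\rangle=\langle B+R,B-X\rangle>0. \qedhere
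\]
\end{proof}

\subsection{Eigenspace Invariants and the Off-Diagonal Block}\label{sec:invariants}

Each column of $Q$ must be a vector in $\eig$ that equals one on a prescribed set $\Omega$. Two invariants used in \cite{CC} govern the existence and the size of such vectors.

\begin{definition}
The \emph{Kruskal rank} $\krank(\eig)$ is the largest $r\le k$ such that no nonzero vector orthogonal to $\eig$ has at most $r$ nonzero entries.
\end{definition}

Fix an integer $1\le\ell\le\krank(\eig)$. For $1\le|\Omega|\le\ell$ the submatrix $P_{\Omega,\Omega}=I_\Omega PI_\Omega'$ is positive definite, because $v'P_{\Omega,\Omega}v=\|PI_\Omega'v\|^2$. Set
\[
\zeta=\min_{1\le|\Omega|\le\ell}\lambda_{\min}(P_{\Omega,\Omega})>0,
\qquad q_\Omega=PI_\Omega'(P_{\Omega,\Omega})^{-1}\mathbf 1,\qquad q_\emptyset=0 .
\]
Since $\|q_\Omega\|^2=\mathbf 1'(P_{\Omega,\Omega})^{-1}\mathbf 1$, we have
\begin{equation}\label{eq:q}
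q_\Omega\in\eig,\qquad (q_\Omega)_i=1\ \text{ for } i\in\Omega,\qquad \|q_\Omega\|^2\le\ell/\zeta .
\end{equation}

\begin{definition}
Let $\Omega$ contain each element of $\{1,\dots,k\}$ independently with probability $p$. The \emph{combinatorial width} of $\eig$ is $\omega(\eig,\ell,p)=\big\|\E\big[q_\Omega q_\Omega'\,\big|\,|\Omega|\le\ell\big]\big\|_2$.
\end{definition}

The next estimate is a known case of the matrix Chernoff inequality \cite{Tropp}, with antecedents in \cite{Rud,AW,Oli}. Because the summands have rank one, it can be proved directly. Differential inequalities for the trace exponential are familiar from Stein's method \cite{MJCFT}, and Mourtada and Rosasco \cite{MR} use rank-one updates in place of matrix concentration in another problem.

\begin{lemma}\label{lem:rankone}
Let $q_1,\dots,q_N$ be independent, identically distributed vectors in $\R^d$ with $\|q_j\|^2\le L$. Put $S=\sum_jq_jq_j'$ and $\mu=N\|\E[q_1q_1']\|_2$. Then for $x>\mu$,
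\[
\Prob(\|S\|_2\ge x)\le d\exp\Big(-\frac{(x-\mu)^2}{L(x+\mu)}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $\mu>0$ and, by scaling, that $L=1$. We first show that if $T\succeq0$, $\|q\|\le1$ and $\theta\ge0$, then
\begin{equation}\label{eq:remove}
q'e^{\theta(T+qq')}q\le e^{\theta}\,q'e^{\theta T}q .
\end{equation}
Write $a_r=q'T^rq=\sum_iw_it_i^r$, where $t_i\ge0$ are the eigenvalues of $T$ and $w_i\ge0$. Expanding $\sum_{i,j}w_iw_j(t_i^r-t_j^r)(t_i^s-t_j^s)\ge0$ gives $a_ra_s\le a_0a_{r+s}\le a_{r+s}$. Now multiply out $q'(T+qq')^mq$. A term with $h$ factors $qq'$ equals $a_{r_0}\cdots a_{r_h}$ with $r_0+\dots+r_h=m-h$, so it is at most $a_{m-h}$. Therefore $q'(T+qq')^mq\le\sum_h\binom mh a_{m-h}=q'(T+I)^mq$. Summing the exponential series proves \eqref{eq:remove}.

Let $\phi(\theta)=\E\tr e^{\theta S}$ and $S_j=S-q_jq_j'$. We use in turn \eqref{eq:remove}, the independence of $q_j$ and $S_j$, and the fact that the ordered eigenvalues of $S_j$ are at most those of $S$:
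\[
\frac{d\phi}{d\theta}=\sum_j\E\big[q_j'e^{\theta S}q_j\big]
\le e^\theta\sum_j\E\big[q_j'e^{\theta S_j}q_j\big]
\le e^\theta\,\frac{\mu}{N}\sum_j\E\tr e^{\theta S_j}
\le\mu e^\theta\phi(\theta).
\]
As $\phi(0)=d$, it follows that $\phi(\theta)\le d\exp(\mu(e^\theta-1))$. Markov's inequality with $\theta=\log(x/\mu)$ gives $\Prob(\|S\|_2\ge x)\le d\exp(x-\mu-x\log(x/\mu))$. To finish, use $\log(x/\mu)\ge2(x-\mu)/(x+\mu)$.
\end{proof}

\subsection{The Noise Block}\label{sec:noise}

As in \cite{AV,CC}, the entries of $W$ at non-edges will be chosen to make $W$ centered. To bound its norm, we let $W$ act by multiplication on vectors of low-degree polynomials in its own entries. This viewpoint is developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} for Gaussian matrices, and by Heidary \cite{Hei} for sparse embeddings. In our case the basis polynomials are indexed by graphs, and the estimate comes down to the fact that the degrees of a graph with $m$ edges sum to $2m$.

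\begin{lemma}\label{lem:wigner}
Let $0<p<1$ and $\sigma=\sqrt{p/(1-p)}$. Let $W\in\Sym^N$ have zero diagonal and independent entries above the diagonal, each equal to $1$ with probability $p$ and to $-\sigma^2$ otherwise. Then for $s\ge3\sigma\sqrt N$,
\[
\Prob(\|W\|_2\ge s)\le N\exp\big(-(1-p)^2s^2/864\big).
\]
\end{lemma}

\begin{proof}
For a set $H$ of edges on $\{1,\dots,N\}$, let $\chi_H=\prod_{ij\in H}(W_{ij}/\sigma)$. For $i\ne j$ we have $\E W_{ij}=0$ and $W_{ij}^2=\sigma^2+(1-\sigma^2)W_{ij}$. Thus the random variables $\chi_H$ are orthonormal, and
\begin{equation}\label{eq:mult}
W_{ij}\chi_H=\begin{cases}\sigma\chi_{H+ij}&\text{if } ij\notin H,\\ \sigma\chi_{H-ij}+(1-\sigma^2)\chi_H&\text{if } ij\in H.\end{cases}
\end{equation}
Fix an integer $m\ge1$. Let $\mathcal V$ be the space of random vectors $f$ in $\R^N$ with coordinates $f_i=\sum_Hf(i,H)\chi_H$, where the real coefficients $f(i,H)$ vanish for $|H|>m$. Give it the inner product $\E[f'\tilde f]$. Let $f\in\mathcal V$ have norm one, so that $\sum_{i,H}f(i,H)^2=1$. By \eqref{eq:mult},
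\[
\E[f'Wf]=2\sigma\sum_{ij\notin H}f(i,H)f(j,H+ij)+(1-\sigma^2)\sum_{ij\in H}f(i,H)f(j,H),
\]
where both sums run over ordered triples $(i,j,H)$ with $i\ne j$.

The adjacency matrix of a graph with at most $m$ edges has Frobenius norm at most $\sqrt{2m}$, so the second sum has absolute value at most $\sqrt{2m}$. By Cauchy-Schwarz with the weights $1+\deg_H(j)=\deg_{H+ij}(j)$, the square of the first sum is at most
\[
\Bigg(\sum_{ij\notin H}\big(1+\deg_H(j)\big)f(i,H)^2\Bigg)
\Bigg(\sum_{ij\notin H}\frac{f(j,H+ij)^2}{\deg_{H+ij}(j)}\Bigg)\le(N+2m)\cdot1 .
\]
Indeed, in the first factor $\sum_j(1+\deg_H(j))=N+2|H|$. In the second, each pair $(j,K)$ occurs as $(j,H+ij)$ for exactly $\deg_K(j)$ triples. Since $2\sigma+|1-\sigma^2|\le\sqrt2(1+\sigma^2)=\sqrt2/(1-p)$, we obtain
\[
|\E[f'Wf]|\le 2\sigma\sqrt{N+2m}+|1-\sigma^2|\sqrt{2m}\ \le\ b:=2\sigma\sqrt N+\frac{2\sqrt m}{1-p}.
\]

Let $\mathcal T$ be the operator on $\mathcal V$ that multiplies by $W$ and then projects orthogonally onto $\mathcal V$. It is self-adjoint with quadratic form $\E[f'Wf]$, so its norm is at most $b$. By \eqref{eq:mult} the vectors $e_i,We_i,\dots,W^me_i$ all lie in $\mathcal V$. Hence $W^me_i=\mathcal T^me_i$, and
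\begin{equation}\label{eq:moment}
\E\|W\|_2^{2m}\le\sum_{i=1}^N\E\|W^me_i\|^2\le Nb^{2m}.
\end{equation}
Put $y=(1-p)^2s^2/144$. If $y\ge1$, take $m=\lfloor y\rfloor\ge y/2$. Then $b\le\frac23s+\frac16s$, and Markov's inequality gives $\Prob(\|W\|_2\ge s)\le N(5/6)^{2m}\le Ne^{-y/6}$, as claimed. If $y<1$, the claim is trivial: either $N\ge2$ and $Ne^{-y/6}>1$, or $N=1$ and $W=0$.
\end{proof}

\subsection{Main Result}\label{sec:main}

We can now prove the recovery guarantee. Recall that $N=n-k$, that $g$ is the eigengap at $\lambda$, and that $\zeta$ was defined in Section~\ref{sec:invariants}. The value $p=0$, at which both denominators in the second hypothesis vanish, is treated in Remark~\ref{rem:zero}.

\begin{theorem}[Candogan and Chandrasekaran {\cite[Theorem 1]{CC}}]\label{thm:main}
Let $\Gamma$ be planted in $\obs$, with every other edge present independently with probability $p>0$. Let $\eig$ be an eigenspace of $\Ap$ with eigenvalue $\lambda$. Let $\ell$ be an integer, write $\omega=\omega(\eig,\ell,p)$ and $c_1=\sqrt{9p/(1-p)}$, and suppose that
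\begin{enumerate}
\item $kp<\ell\le\krank(\eig)$,
\item $\displaystyle N<\min\Big\{\frac{g^2}{4\omega},\ \frac{(g-2|\lambda|)^2}{4c_1^2}\Big\}$.
\end{enumerate}
Then the relaxation \eqref{P} with parameter $\lambda$ succeeds with probability at least $1-p_1-p_2$, where
\begin{align*}
p_1&=1-\Big(1-\exp\Big(-\frac{(\ell-kp)^2}{\ell+kp}\Big)\Big)^{N}\big(1-2ke^{-a}\big),
\qquad a=\frac{3\zeta\,(\frac14g^2-N\omega)^2}{4\ell\,(\frac14g^2+2N\omega)},\\
p_2&=N\exp\Big(-c_2\big(\tfrac12g-|\lambda|-c_1\sqrt N\big)^2\Big),
\end{align*}
and $c_2>0$ depends only on $p$.
\end{theorem}

\begin{proof}
Suppose first that $g>2|\lambda|$. In this case any $c_2\le(1-p)^2/864$ will do.

Let $\Omega_j\subseteq\{1,\dots,k\}$ be the set of planted neighbors of node $k+j$. Each $|\Omega_j|$ is a sum of $k$ independent Bernoulli variables, so Lemma~\ref{lem:rankone} applies to it with $d=L=1$, $\mu=kp$ and $x=\ell$. The sets $\Omega_j$ are independent, so the event $D$ that $|\Omega_j|\le\ell$ for all $j$ satisfies
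\[
\Prob(D)\ge\Big(1-\exp\Big(-\frac{(\ell-kp)^2}{\ell+kp}\Big)\Big)^N .
\]
On $D$, let $Q$ have columns $q_{\Omega_1},\dots,q_{\Omega_N}$. Conditionally on $D$ these are independent and identically distributed. By \eqref{eq:q}, Lemma~\ref{lem:rankone} applies to $S=QQ'$ with $L=\ell/\zeta$, $\mu=N\omega$ and $x=g^2/4$. It gives
\begin{equation}\label{eq:Q}
\Prob\big(\|Q\|_2\ge\tfrac12 g\,\big|\,D\big)\le k\exp\Big(-\frac{\zeta(\frac14g^2-N\omega)^2}{\ell(\frac14g^2+N\omega)}\Big)\le2ke^{-a}.
\end{equation}
So with probability at least $1-p_1$, the event $D$ occurs and $\|Q\|_2<g/2$.

Let $W\in\Sym^N$ have zero diagonal, and for $i\neq j$ let $W_{ij}$ be $1$ if nodes $k+i$ and $k+j$ are adjacent and $-p/(1-p)$ otherwise. The second hypothesis gives $s:=g/2-|\lambda|>c_1\sqrt N=3\sigma\sqrt N$. By Lemma~\ref{lem:wigner},
\begin{equation}\label{eq:W}
\Prob\big(\|W\|_2\ge\tfrac12g-|\lambda|\big)\le N\exp(-c_2s^2)\le p_2 .
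\end{equation}
With probability at least $1-p_1-p_2$, therefore, $Q$ is defined and $\|Q\|_2+\|W\|_2+|\lambda|<g$. The other conditions of Proposition~\ref{prop:cert} hold by \eqref{eq:q} and the choice of $W$, so \eqref{P} succeeds.

The proof in \cite{CC} tacitly assumes $g>2|\lambda|$, but the square in the second hypothesis also admits $g<2|\lambda|$. We show that in this case $1-p_1-p_2\le0$ whenever $c_2\le e^{-2/p}$, so that there is nothing to prove. Since $\lambda^2P\preceq\Ap^2$, we have $\zeta\lambda^2\le\lambda^2P_{11}\le(\Ap^2)_{11}\le k$. Thus $a\le\zeta g^2/(4\ell)\le k/\ell<1/p$, and with $z=2ke^{-1/p}$ we get $1-p_1\le\max\{0,1-z\}$. The second hypothesis gives $|\frac12g-|\lambda|-c_1\sqrt N|\le2|\lambda|\le2k$, so $p_2\ge e^{-z^2}\ge\max\{0,1-z\}\ge 1-p_1$.

The choice $c_2=\min\{(1-p)^2/864,\ e^{-2/p}\}$ covers both cases.
\end{proof}

\begin{remark}\label{rem:zero}
The statement in \cite{CC} nominally includes $p=0$. For that value, Proposition~\ref{prop:cert} with $Q=0$ and $W=0$ shows that success is certain whenever $g>|\lambda|$. This covers the intended range $g>2|\lambda|$.

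Some such restriction is necessary if the quotients in the second hypothesis are read as $+\infty$. For even $h\ge4$, let $\Gamma$ be $K_{h,h}$ with a perfect matching added inside each side. Take $\lambda=1-h$ and $N=\ell=1$. Then $g=h-2$ and $\zeta=1/(2h)$, so $1-p_1-p_2\to1-1/e$ as $h\to\infty$. If $ij$ is a matching edge and $v=(e_i-e_j)/\sqrt2$, then $\Ag v=-v$ and $Bv=gv$. The matrix $B-gvv'+ge_ne_n'$ has the same spectrum as $B$ and is feasible. Its objective value exceeds that of $B$ by $g$, so the relaxation fails.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the recovery theorem for the Schur-Horn relaxation from three elementary lemmas. Its specializations in \cite{CC}, to symmetric graphs and to cliques, are deduced from it as before. The argument also yields a little more than the theorem states.

\paragraph{Approximate solutions} Numerical solvers return only nearly optimal points. In the setting of Proposition~\ref{prop:cert}, Lemma~\ref{lem:growth} shows that a feasible $X$ whose objective value is within $\epsilon$ of the optimum satisfies $\|X-B\|_F^2\le2g\epsilon/(g-\|Q\|_2-\|W\|_2-|\lambda|)$.

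\paragraph{Constants} The constant $c_2$ is now explicit, and the first bounds in \eqref{eq:Q} and \eqref{eq:W} are stronger than the theorem requires. Moreover, the leading term of $b$ in \eqref{eq:moment} is $2\sigma\sqrt N$. Hence $c_1=3\sigma$ may be replaced by $(2+\delta)\sigma$ for any fixed $\delta>0$, with $c_2$ then depending on $\delta$ as well.

\end{document}
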